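# An Output-Sensitive Average-Case Bound for the Double Description Method under Rotation Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected effort for finding the vertex set $V$ of $\{x\in\mathbb R^n \mid a_1^Tx\le 1,\dots,a_m^Tx\le 1\}$, where $m\ge n\ge2$ and the $a_i$ are independent with a common rotation-symmetric distribution on $\mathbb R^n\setminus\{0\}$. For a one-parameter family of such distributions, Borgwardt bounded the effort of the Double Description Method by about $n^3m$ times his estimate of $E(\#V)$.

We treat all rotation-symmetric distributions and take the restrictions in order of decreasing length. The expected number of vertices ever created is then at most $170\,n\,E(\#V)$. A suitable implementation needs $O(n^{9/2}m+n^3E(\#V))$ expected operations on a real RAM with the floor function, with an absolute constant. For fixed $n$ this is linear in $m$, uniformly over the distributions. With a random order of insertion, no bound $\mathrm{poly}(n)(m+E(\#V))$ can hold for all these distributions.

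## 1. Introduction

### 1.1. *The Problem*

We want to list the vertex set $V$ of
$$X=\{x\in\mathbb R^n\mid a_1^Tx\le 1,\dots,a_m^Tx\le 1\},\qquad m\ge n\ge 2 .$$
By polarity, this amounts to listing the facets of $\operatorname{Conv}(0,a_1,\dots,a_m)$ that miss the origin. There are two main approaches.

- **Sequential** algorithms discover the final vertices one after another. Examples are gift-wrapping, reverse search [2] and shelling [20]. Borgwardt [5] analyzed gift-wrapping on rotation-symmetric data. It spends $O(nm+n^2\ln m)$ operations per vertex, which can be reduced by throwing away redundant restrictions when there are many of them.
- **Incremental** algorithms add one restriction at a time and update the vertex set. This is the Double Description Method [17], known in dual form as the Beneath-Beyond Algorithm [16]. It also pays for vertices that are deleted later. In the worst case it is not output-sensitive, whatever the order [9].

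Our starting point is Borgwardt's analysis [7] of the incremental method. He uses the incoming order and the densities proportional to $(1-\|a\|^2)^k$ on the unit ball, $k>-1$. The limit $k\to-1$ is the uniform distribution on the sphere. With $\alpha=(n-1)/(n+1+2k)$ he proves [7, (49)]
$$E(\#V)\le U:=\frac{2\pi^{n/2}\sqrt{n!}}{n\,\Gamma(n/2)}\,(n+1+2k)^{\frac{n-1}2}\left[\frac{m+1-\alpha}{n-1}\cdot\frac{\Gamma(k+1+\frac n2)}{2\sqrt\pi\,\Gamma(k+\frac{n+3}2)}\right]^{\alpha}.\tag{1}$$
His main result [7, Theorem 1] bounds the expected effort by an expression of order at least $n^3mU$. On the sphere this is quadratic in $m$; see also Newman [18].

In fixed dimension more is known. Let $V_l$ be the vertex set after $l$ randomly chosen restrictions. The randomized incremental constructions of Clarkson and Shor [13] and of Clarkson, Mehlhorn and Seidel [12] take expected time of order $m\sum_{l\le m}E(\#V_l)/l^2$. This gives $O(m\ln m)$ on the sphere and $O(m)$ for fixed $k>-1$. However, the coefficient of $m$ is at least exponential in $n$ once $m\ge 2n$, and it depends on the intermediate polyhedra rather than on the output.

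Dwyer [14] studied rotation-symmetric distributions with prescribed types of tails in fixed dimension. Linear expected time has also been obtained for planar convex hulls under suitable distributions [8], and for Voronoi diagrams of uniform points in a ball of fixed dimension [15].

### 1.2. *The Aim of This Paper*

We look for a bound in which input size and output size are added rather than multiplied, and in which the dimension enters polynomially. It is to hold throughout the following model.

**Rotation-Symmetry Model (RSM).** The vectors $a_1,\dots,a_m$ are independent. They have a common distribution on $\mathbb R^n\setminus\{0\}$ that is invariant under rotations.

No density, moment or tail condition is imposed. The distribution may depend on $m$ and $n$, and the algorithm does not know it. Almost surely no $n+1$ of the points $0,a_1,\dots,a_m$ lie on a hyperplane. As in [7], we disregard inputs from null sets.

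The effort $T$ counts arithmetic operations, comparisons and memory accesses. We also allow the floor function, which is used only to compute bucket addresses. Replacing it by binary search adds $O(m\ln m)$ to our bounds. From now on, all constants hidden in $O(\cdot)$ are absolute.

At the end of [7], Borgwardt suggests putting probably extremal vectors first, and he leaves the analysis open because of the resulting dependencies. We carry out such an analysis for the order of decreasing Euclidean length.

The implementation draws on several known ideas:

- conflict lists, from [13];
- insertion in rounds with point location along a short tour, from Amenta, Choi and Rote [1] and Buchin [10];
- the observation of Blelloch, Gu, Shun and Sun [3] that a prescribed order can be reproduced by comparing the earliest conflicts of neighbouring facets;
- Borgwardt's bound on the number of shadow vertices [6].

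The principal new ingredient is the comparison of deleted and final vertices in Section 5.

### 1.3. *The Main Results*

**Theorem 1.** *For every RSM distribution and all $m\ge n\ge 2$, the version of the Double Description Method given in Section 2 almost surely finds all vertices of $X$, and*
$$E(T)=O\big(n^{9/2}\,m+n^3E(\#V)\big).$$

The input consists of $nm$ numbers and the output of $n\,\#V$ numbers. So the bound is within a factor $O(n^{7/2})$ of the expected cost of reading and writing. For explicit bounds, put
$$\kappa=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)},\qquad B_n=\frac2{n-1}\Big(\frac{n-1}{\kappa}\Big)^{n-2}.$$

**Theorem 2.** *Let $m\ge n\ge2$. For the distributions of [7] with $k>-1$, the same algorithm satisfies*
$$E(T)=O(n^{9/2}m+n^3U).$$
*For every RSM distribution it satisfies $E(T)=O\big((n^{9/2}+n^3B_n)\,m\big)$.*

Thus the term $n^3mU$ loses its factor $m$, at the price of an additive $n^{9/2}m$. On the sphere, the factor $\ln m$ in the randomized incremental bound disappears as well.

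Both theorems rest on the following statement, which does not depend on the implementation.

**Theorem 3.** *For every RSM distribution and all $m\ge n\ge2$, insertion in order of decreasing length creates at most $170\,n\,E(\#V)$ vertices in expectation.*

The order of the factor $n$ is best possible. On the sphere all lengths agree, and step $l$ creates $(n/l)E(\#V_l)$ vertices on average [7, Remark 6]. Since $E(\#V_l)/l$ has a positive limit [11], the ratio of the expected numbers of created and final vertices tends to $n$ as $m\to\infty$.

Finally, the change of order is essential.

**Theorem 4.** *For every sufficiently large $n$ and all $m\ge m_0(n)$ there is an RSM distribution with $E(\#V)\le m$ for which insertion in the incoming order, or in a uniformly random order, creates at least $n^{n/2}m$ vertices in expectation.*

On these distributions our algorithm needs only $O(n^{9/2}m)$ expected operations.

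## 2. The Algorithm

Put $a_0=0$. For any set of at least $n$ restrictions, the convex hull of their vectors and $a_0$ is a simplicial polytope. We call its facets **nodes**. A node is stored with its $n$ indices, called its *basis*, and its facet inequality $x^Tz\le\xi$, where $\xi\in\{0,1\}$.

If $\xi=1$, then $x$ is a vertex of the primal polyhedron. If $\xi=0$, then $x$ is the direction of an unbounded edge, and we call the node a *ray*. Nodes sharing a ridge are *neighbours*. This defines an $n$-regular graph.

Restriction $i$ *violates* the node $(x,\xi)$ if $a_i^Tx>\xi$. We use the standard facts about a beneath-beyond step (see [16, Section 5.2] and [12]).

(a) The nodes violated by a restriction induce a connected subgraph.

(b) Inserting the restriction deletes these nodes. One new node arises on each edge between a deleted and a surviving node, and its pair $(x,\xi)$ is a positive combination of the pairs at the two ends. Its neighbours are the surviving end and $n-1$ other new nodes.

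In particular, a restriction that violates neither end of an edge does not violate a new node on that edge.

Number the restrictions so that $\|a_1\|\ge\dots\ge\|a_m\|$, breaking ties by input position. We call these numbers *ranks*. They are only notation: the algorithm does not sort, but it can compare two ranks in constant time once the squared lengths are known.

Let $X_l$ be the polyhedron given by the ranks $1,\dots,l$. Let $H$ be the set of all nodes of $X_n,\dots,X_m$, and let $H_V$ be the set of vertices in $H$.

The algorithm works in rounds, with boundaries
$$l_0=n,\qquad l_{b+1}=\min\{m,\ l_b+\lfloor l_b/n\rfloor\}.$$
Since $\lfloor l/n\rfloor\ge l/(2n)$ for $l\ge n$, we have
$$\sum_b l_b=O(nm).\tag{2}$$

During a round, each node carries the list of restrictions of that round which violate it. The smallest rank in the list is the node's **leader**; an empty list has leader $\infty$. A restriction $i$ is **ready** if it leads at least one node, and no node led by $i$ has a neighbour with a smaller leader. If some list is nonempty, the smallest leader is ready.

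**Initialization**

Compute the squared lengths. Distribute the restrictions among the rounds by repeated linear-time selection [4], beginning with the last round. Compute the $n+1$ nodes of $X_n$.

**Typical Round** (from $X_l$ with $l=l_b$ to $X_{l_{b+1}}$)

1. *Location.* Build the lists as follows.
   - If $X_l$ has a ray, test all restrictions of the round against all nodes.
   - Otherwise, move an objective vector from the unit vector $e_1$ along the tour of Lemma 2 below, and follow the optimal vertex by shadow-vertex pivots. This yields the maximizer of $a_i^Tx$ over $X_l$ for each restriction $i$ of the round. If $i$ violates its maximizer, find all nodes violated by $i$ by a graph search, using (a).
2. *Update.* While some restriction is ready, insert any ready restriction according to (b). Build the list of each new node by testing the entries in the lists at the two ends of its edge.

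A restriction that has not been inserted when the round ends violates no node, so it is redundant.

**Details of Calculation**

*Starting vertex.* The maximizer of $e_1^Tx$ is found by one scan when the last ray disappears. Whenever it is deleted later, its successor is the best of the new nodes.

*Pivots.* A pivot on a segment of the tour evaluates the two end objectives at the current vertex and its $n$ stored neighbours. This costs $O(n^2)$.

*Adjacency.* Suppose an insertion creates $N$ nodes. Renumber the indices occurring in their bases by integers up to $nN$, and match their ridges by radix sort. This costs $O(n^2N)$.

*Readiness.* For each $i$ we keep the set of nodes led by $i$, and the number of edges from these nodes to nodes with a smaller leader. These data and the set of ready restrictions are updated in constant time per changed node or edge. At the start of a round, only nodes with nonempty lists and their neighbours have to be inspected.

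## 3. Deterministic Complexity Estimates

**Lemma 1.** *Whatever ready restrictions are chosen, the algorithm creates exactly the nodes of $H$.*

*Proof.* Let $i$ be ready, and let $D$ be the set of nodes that it violates. If a neighbour of a node led by $i$ is violated by $i$, then it is also led by $i$. By (a), $i$ therefore leads all of $D$. Hence no pending restriction $j<i$ violates a node of $D$ or a neighbour of such a node.

Let $j$ be the first pending restriction, suppose $j<i$, and let $D'$ be the set of nodes violated by $j$. Then $D$ and $D'$ are disjoint, and no edge joins them. Each of the two insertions creates its nodes on edges whose ends both satisfy the other restriction. So in either order they delete $D\cup D'$ and create the same nodes.

After the insertion of $j$, restriction $i$ still violates exactly $D$, and the neighbours of $D$ are unchanged. The argument can therefore be repeated with the next pending restriction.

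It follows that inserting $i$ first and the others by rank creates the same nodes as inserting all pending restrictions by rank. Induction on the number of pending restrictions completes the proof. $\square$

Throughout the paper let $\gamma=(n-2)/(n-1)$.

**Lemma 2.** *Given $N\ge1$ nonzero vectors $a_i$, one can find in $O(nN)$ operations a polygonal tour from $e_1$ through all points $a_i/\|a_i\|_\infty$ whose segments subtend a total angle of $O(\sqrt n\,N^\gamma)$ at the origin.*

*Proof.* Group the points by the facet of $[-1,1]^n$ on which they lie. For a facet with $N_f\ge1$ points let $g=\lfloor N_f^{1/(n-1)}\rfloor$, which can be found by trial. Divide the facet into $g^{n-1}$ equal cubes. Order the cubes in snake fashion, so that consecutive ones share a side, and bucket-sort the points accordingly.

Each point is within $\sqrt n/g$ of the centre of its cube. So the path through this group has length at most
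$$2g^{n-2}+2N_f\sqrt n/g=O(\sqrt n\,N_f^\gamma).$$
The facet has distance $1$ from the origin, so the subtended angle is at most this length. Reaching the first point of the group adds at most $\pi$. Finally, $\sum_fN_f^\gamma\le(2n)^{1-\gamma}N^\gamma\le4N^\gamma$. $\square$

For $v\in H$, let $c(v)$ be the length of its list in the round in which it is deleted. Put $c(v)=0$ if $v$ is never deleted. In all other rounds the list of $v$ is empty. Let $\Pi$ be the total number of pivots, and let $\Xi$ be the number of location tests in rounds that start with a ray.

**Lemma 3.**
$$T=O\Big(n^2m+n^2\Pi+n\,\Xi+n^2\sum_{v\in H}\big(1+c(v)^2\big)\Big).$$

*Proof.* By (2) and Lemma 2, the initialization, the construction of the tours and the start of all tour segments cost $O(n^2m)$. The graph searches cost $O(n^2)$ per list entry. Creating, linking and deleting nodes costs $O(n^2)$ per node. It remains to count the tests for the lists of new nodes, each of which costs $O(n)$.

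A new node between a deleted node $u$ and a surviving node $v$ requires at most $c(u)+c(v)$ tests. The first terms add up to at most $n\sum_u c(u)$.

For the second terms, fix $v$ and one of its $n$ edges in the round in which $v$ has a nonempty list. This edge may be shortened several times while $v$ survives. Let $u$ be its other end just before the first shortening. All later ends are positive combinations of $u$ and $v$, so every restriction that shortens the edge violates $u$. Hence the list of $v$ causes at most
$$c(u)c(v)\le\tfrac12\big(c(u)^2+c(v)^2\big)$$
tests on this edge.

Each node occurs at most $n$ times as $v$. It also occurs at most $n$ times as $u$, because it is deleted only once. Altogether there are at most $2n\sum_vc(v)^2$ tests. $\square$

## 4. Marginal Functions

For $0<h<r$ define
$$w_r(h)=\Big(1-\frac{h^2}{r^2}\Big)^{\frac{n-2}2},\qquad y_r(h)=\frac1{\sqrt{r^2-h^2}},\qquad p_r(h)=\kappa\int_h^rw_r(u)y_r(u)\,du.$$
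All three functions are set to $0$ for $h\ge r$. A uniform point on the sphere of radius $r$ lies beyond a fixed hyperplane at distance $h$ from the origin with probability $p_r(h)\le\frac12$.

**Lemma 4.** *For $h<r$, the quotients $w_r(h)/p_r(h)^\gamma$ and $w_r(h)/p_r(h)$ are nondecreasing functions of $x=h/r$. The first tends to $((n-1)/\kappa)^\gamma$ as $x\to1$.*

*Proof.* The substitution $1-u^2/r^2=(1-x^2)t$ gives
$$p_r(h)=\frac\kappa2(1-x^2)^{\frac{n-1}2}\int_0^1\frac{t^{(n-3)/2}}{\sqrt{1-(1-x^2)t}}\,dt .$$
The integral decreases in $x$ and tends to $2/(n-1)$. This proves the claims on the first quotient. The claim on the second follows because $p_r(h)$ decreases in $x$. $\square$

The *height* of $n$ points is the distance from the origin to their affine hull. For the basis of a vertex $x$ it equals $1/\|x\|$.

**Lemma 5.** *Take $n$ independent uniform points on spheres of radii $r_1,\dots,r_n$. Their height has a density between $\varphi/\sqrt3$ and $\varphi$, where*
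$$\varphi(h)=2\kappa\prod_{i=1}^nw_{r_i}(h)\,\Big(\sum_{i=1}^ny_{r_i}(h)^2\Big)^{1/2}.$$

*Proof.* Write the points as $he+z_i$, with a unit vector $e$ and $z_i\in e^\perp$. The affine Blaschke–Petkantschin formula [19, Theorem 7.2.7] says that Lebesgue measure on $(\mathbb R^n)^n$ is a constant multiple of
$$|\det(z_i,1)|\,dz_1\cdots dz_n\,dh\,de .$$
Here a matrix is indicated by its $i$th row.

Put $z_i=\rho_i\theta_i$ with $\|\theta_i\|=1$ and $\rho_i^2=r_i^2-h^2$. Then $dz_i=\rho_i^{n-3}r_i\,dr_i\,d\theta_i$. Dividing by the radial factors $r_i^{n-1}$, we obtain the conditional density
$$c_n\prod_iw_{r_i}(h)\cdot \Psi\big(y_{r_1}(h),\dots,y_{r_n}(h)\big),\qquad \Psi(y)=\frac{E|\det(\theta_i,y_i)|}{E|\det(\theta_1,\dots,\theta_{n-1})|}.$$
The $\theta_i$ are independent uniform unit vectors in $\mathbb R^{n-1}$. The formula holds for almost all radii, and hence for all radii by weak continuity. Let $r_1,\dots,r_{n-1}\to\infty$. Since $\Psi(e_n)=1$ and $\int_0^r w_ry_r\,dh=1/(2\kappa)$, we find $c_n=2\kappa$.

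It remains to show that $\|y\|/\sqrt3\le \Psi(y)\le\|y\|$.

For the upper bound, choose independent lengths $R_i$ of mean $1$ such that the $R_i\theta_i$ are identically distributed isotropic Gaussian vectors. The determinant is affine in each $R_i$. Jensen's inequality and the orthogonal invariance of a Gaussian matrix give
$$E|\det(\theta_i,y_i)|\le E|\det(R_i\theta_i,y_i)|=\|y\|\,E|\det(\theta_1,\dots,\theta_{n-1})|.$$

For the lower bound, multiply the $\theta_i$ by independent random signs $\varepsilon_i$. The absolute determinant becomes $|\sum_i\varepsilon_iy_id_i|$, where the $d_i$ are the cofactors of the last column. Khinchin's inequality states that $E|\sum\varepsilon_it_i|\ge\|t\|/\sqrt3$. Together with Jensen's inequality it gives
$$E|\det(\theta_i,y_i)|\ge\tfrac1{\sqrt3}\,E\Big(\sum_iy_i^2d_i^2\Big)^{1/2}\ge\tfrac1{\sqrt3}\,\|y\|\,E|d_n|.\qquad\square$$

To handle the dependencies caused by the order, we generate the lengths as $r(s_i)$. Here $r:(0,1)\to(0,\infty)$ is nonincreasing, and the *labels* $s_i$ are independent and uniform. Directions are independent of labels. So we may break ties by label without changing the distribution of the ranked sequence. The order of insertion is then the order of increasing labels.

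Write $w(s,h)$, $y(s,h)$ and $p(s,h)$ for the three functions at radius $r(s)$. Define
$$P(s,h)=\int_0^sp(\sigma,h)\,d\sigma,\qquad W(s,h)=\int_0^sw(\sigma,h)\,d\sigma,\qquad G(s,h)=\kappa\int_0^s(wy)(\sigma,h)\,d\sigma,$$
and, for $j=n-1$ and $j=n$,
$$S_j(s,h)=\int_{(0,s)^j}\prod_{i=1}^jw(\sigma_i,h)\,\Big(\sum_{i=1}^jy(\sigma_i,h)^2\Big)^{1/2}d\sigma .$$
Omitted arguments are $(s,h)$. We have $P\le\frac12$ and $P(s,h)=\int_h^\infty G(s,u)\,du$. Moreover,
$$\sqrt n\,W^{n-1}G\le\kappa S_n\le n\,W^{n-1}G,\qquad S_n\le2WS_{n-1}.\tag{3}$$
The first two inequalities compare the Euclidean norm with the sum of the coordinates. For the third, write a vector as $1/(n-1)$ times the sum of its $n$ projections onto the coordinate hyperplanes, and use the triangle inequality.

The function $P(s,\cdot)$ falls continuously from $s/2$ to $0$, and it is strictly decreasing while positive. For $0<q<s/2$ let $h(s,q)$ be the solution of $P(s,h)=q$. It is continuous and nondecreasing in $s$. Put
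$$\widehat W(s,q)=W(s,h(s,q)).$$

**Lemma 6.**

(i) *$\widehat W(s,q)$ is nondecreasing in $s$, and*
$$\int_{2q}^sw(\sigma,h(\sigma,q))\,\widehat W(\sigma,q)^{n-2}\,d\sigma\le\widehat W(s,q)^{n-1}.$$

(ii) *If $h=h(s,q)<r(s)$ and $0<\tau<q$, then*
$$\widehat W(s,q-\tau)\ge\widehat W(s,q)-\tau\,\frac{w(s,h)}{p(s,h)}.$$

*Proof.* (i) Let $s<s'$, $h=h(s,q)$ and $h'=h(s',q)$. Then
$$\int_0^s\big(p(\sigma,h)-p(\sigma,h')\big)\,d\sigma=\int_s^{s'}p(\sigma,h')\,d\sigma.\tag{4}$$
We claim that
$$\widehat W(s',q)-\widehat W(s,q)\ge(1-\gamma)\int_s^{s'}w(\sigma,h')\,d\sigma.\tag{5}$$

If $p(s,h')=0$, then $h=h'$ and both sides vanish. Otherwise let $\vartheta=w(s,h')/p(s,h')$. For $\sigma\le s$, Lemma 4 and the concavity of $t\mapsto t^\gamma$ give
$$w(\sigma,h)\le w(\sigma,h')\Big(\frac{p(\sigma,h)}{p(\sigma,h')}\Big)^\gamma\le w(\sigma,h')+\gamma\vartheta\big(p(\sigma,h)-p(\sigma,h')\big).$$
For $\sigma\ge s$, Lemma 4 gives $\vartheta\,p(\sigma,h')\le w(\sigma,h')$. By (4), therefore,
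$$W(s,h)-W(s,h')\le\gamma\int_s^{s'}w(\sigma,h')\,d\sigma .$$
This is (5), and monotonicity follows.

The function $r$ is continuous almost everywhere, and $w_r(h)$ is lower semicontinuous in $(r,h)$. So (5) yields $\partial_s\widehat W\ge w(s,h(s,q))/(n-1)$ for almost all $s$. The integral of the derivative of the monotone function $\widehat W^{n-1}$ is at most its increment. This proves (i).

(ii) Let $h'=h(s,q-\tau)>h$. For $\sigma\le s$, Lemma 4 gives
$$w(\sigma,h)-w(\sigma,h')\le\frac{w(\sigma,h)}{p(\sigma,h)}\big(p(\sigma,h)-p(\sigma,h')\big)\le\frac{w(s,h)}{p(s,h)}\big(p(\sigma,h)-p(\sigma,h')\big).$$
Now integrate over $\sigma\in(0,s)$. $\square$

## 5. Expected Numbers of Final and Deleted Vertices

### 5.1. *Integral Representations*

The case $m=n$ is trivial, so let $M=m-n\ge1$. Put $K=2\kappa\binom mn$. A basis of height $h$ gives a final vertex with probability $(1-P(1,h))^M$. By Lemma 5,
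$$\frac{V^*}{\sqrt3}\le E(\#V)\le V^*,\qquad V^*:=K\int_0^\infty(1-P(1,h))^MS_n(1,h)\,dh.\tag{6}$$
By (3) and the substitution $q=P(1,h)$,
$$2\sqrt n\,V^\circ\le V^*\le2n\,V^\circ,\qquad V^\circ:=\binom mn\int_0^{1/2}(1-q)^M\,\widehat W(1,q)^{n-1}dq.\tag{7}$$

A vertex is created and later deleted exactly when its first violator has a label $s$ larger than all labels of its basis. There are $M$ choices for this violator. Each of the other $M-1$ restrictions must avoid being a violator with label below $s$.

By Lemma 5, the expected number of deleted vertices for which $(s,h)$ lies in a given set is therefore at most the $\mu$-measure of that set, where
$$d\mu=KM(1-P)^{M-1}\,p\,S_n\;dh\,ds\qquad\text{on }(0,1)\times(0,\infty).\tag{8}$$
Let $|\mu|$ be the total mass.

Let $S_n'=\partial_sS_n$. By symmetry, $S_n'$ is $n$ times the integral defining $S_n$ with one label fixed at $s$. Integrating the $s$-derivative of $(1-P)^MS_n$ gives
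$$C^*:=K\iint(1-P)^MS_n'\,dh\,ds=V^*+|\mu|.\tag{9}$$
All terms are finite, since $C^*\le\sqrt3\binom mn$ by Lemma 5.

We shall split $\mu$ according to the size of
$$\lambda(s,h)=\frac{M\,p\,W}{w}\qquad(h<r(s)).$$
Since $w(\sigma,h)$ is nonincreasing in $\sigma$, we have $W\ge sw$. Lemma 4 gives $W\le Pw/p$. Hence
$$Msp\le\lambda\le MP.\tag{10}$$

### 5.2. *Small Values of $\lambda$*

The following inequality expresses the gain from inserting a vector that is shorter than all earlier ones.

**Lemma 7.** *Let $0<h<r_0\le\min(r_1,\dots,r_n)$, and write $w_j=w_{r_j}$ and $y_j=y_{r_j}$. For $1\le i\le n$ and $h\le u<r_0$ put*
$$\omega_i(u)=\prod_{\substack{0\le j\le n\\ j\ne i}}\frac{w_j(u)}{w_j(h)},\qquad L_i(u)=\Big(\sum_{\substack{1\le j\le n\\ j\ne i}}y_j(u)^2\Big)^{1/2},\qquad N_i=\sqrt{y_0^2+L_i^2}.$$
*Then*
$$\sum_{i=1}^ny_i(h)\int_h^{r_0}\omega_i\Big(N_i-\frac{L_i}{11n}\Big)du\ \ge\ \Big(\sum_{i=1}^ny_i(h)^2\Big)^{1/2}\int_h^{r_0}\frac{w_0(u)}{w_0(h)}\,y_0(u)\,du.\tag{11}$$

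*Proof.* Put
$$b_j=y_j(h)^2,\qquad b=\sum_{j=1}^nb_j,\qquad\eta_j=\frac{b_j}b,\qquad x_j=\frac1{1-b_j(u^2-h^2)}.$$
Then $b_j\le b_0$ and $1\le x_j\le x_0$. Also $y_j(u)^2=b_jx_j$ and $w_j(u)/w_j(h)=x_j^{-(n-2)/2}$.

*Step 1: a common variable.* In the $i$th integral substitute $t=\sum_{j\ne i}\ln x_j$, where the sum includes $j=0$. Then $t$ runs through $(0,\infty)$, $dt=2uN_i^2\,du$ and $\omega_i=e^{-(n-2)t/2}$. We have three estimates:
$$u\le u_0(t):=\sqrt{h^2+\frac{1-e^{-t}}{b_0}},\qquad N_i^2\le b-b_i+b_0e^t,\qquad\frac{L_i^2}{N_i^2}\le\frac{b-b_i}{b-b_i+b_0}\le1-\eta_i .$$
The first follows from $x_0\le e^t$. The second follows from $\sum_{j\ne i}b_j(x_j-1)\le b_0\big(\prod_{j\ne i}x_j-1\big)$. The third follows from $x_j\le x_0$ and $b_i\le b_0$.

On the right of (11) substitute $t=\ln x_0$. That side becomes
$$\sqrt{\frac b{b_0}}\int_0^\infty\frac{e^{-(n-1)t/2}}{2u_0(t)}\,dt .$$
Regard $t$ as a random variable whose density is proportional to this integrand. By the three estimates, the ratio of the left side of (11) to the right side is at least
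$$\sum_{i=1}^n\Big(1-\frac{\sqrt{1-\eta_i}}{11n}\Big)J_i,\qquad J_i:=E\sqrt{\frac{\eta_i}{1+(1-\eta_i)e^{-t}/\eta_0}}.\tag{12}$$

*Step 2: a lower bound for $J_i$.* The variable $z=1-e^{-t}$ has density proportional to $(1-z)^{(n-3)/2}(h^2+z/b_0)^{-1/2}$. Its ratio to the density of $\mathrm{Beta}(\frac12,\frac{n-1}2)$ is increasing. Hence $E(z)\ge1/n$, which is the mean of that beta distribution. Jensen's inequality and $\eta_0\ge\eta_i$ now give
$$J_i\ge\eta_i\Big(1-\frac{1-\eta_i}n\Big)^{-1/2}.$$

*Step 3: summation.* If $\eta_i\le\frac12$, the last inequality gives $\eta_i\le(1-\frac1{4n})J_i$. So the $i$th term of (12) is at least
$$\eta_i+\frac{7}{44n}J_i .$$
Since $\sum_{i\ge1}\eta_i=1$, we are done unless some $\eta_i$ with $i\ge1$ exceeds $\frac12$.

Suppose that $\eta_1>\frac12$. The first term of (12) is at least $\eta_1-\sqrt{1-\eta_1}/(11n)$. Since $\eta_0>\frac12$, we also have $J_i\ge\sqrt{\eta_i/3}$. Therefore $\sum_{i\ge2}J_i\ge\sqrt{(1-\eta_1)/3}$. As $7/(44\sqrt3)>1/11$, the sum (12) is again at least $1$. $\square$

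**Lemma 8.** $\mu(\lambda<2n)\le88\,n\,V^*$.

*Proof.* Let $\Phi=S_n'-wS_{n-1}/11$. This function is nonnegative.

Apply Lemma 7 with $r_0=r(s)$ and $r_i=r(\sigma_i)$, where $\sigma_i<s$. Multiply (11) by $\kappa\prod_{j=0}^nw_j(h)$ and integrate over $(\sigma_1,\dots,\sigma_n)\in(0,s)^n$. The $n$ terms on the left have equal integrals, and we obtain
$$G(s,h)\int_h^\infty\Phi(s,u)\,du\ge p(s,h)\,S_n(s,h).$$
For $h\ge r(s)$ this inequality is trivial.

The $h$-derivative of $(1-P)^M$ is $M(1-P)^{M-1}G$. So, for every $s$, Tonelli's theorem gives
$$\int_0^\infty(1-P)^M\Phi\,dh\ \ge\int_0^\infty M(1-P)^{M-1}G\int_h^\infty\Phi(s,u)\,du\,dh\ \ge\int_0^\infty M(1-P)^{M-1}pS_n\,dh .$$
Put
$$A^*=K\iint(1-P)^M\,w\,S_{n-1}\,dh\,ds.$$
Integration over $s$ shows that $C^*-A^*/11\ge|\mu|$. By (9), this means $A^*\le11V^*$.

Finally, (3) and $1-P\ge\frac12$ imply
$$M(1-P)^{M-1}pS_n\le4\lambda\,(1-P)^M\,w\,S_{n-1}.$$
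Hence $\mu(\lambda<2n)\le8nA^*\le88nV^*$. $\square$

### 5.3. *Large Values of $\lambda$*

We compare deletions with large $\lambda$ to final vertices that have a smaller probability of being violated.

**Lemma 9.** *For every $\Lambda>0$,*
$$\mu(\Lambda\le\lambda<2\Lambda)\le\sqrt n\,2^{n+1}\Lambda\,e^{-\Lambda/2}\,V^*.$$

*Proof.* Let $I(q)$ be the set of all $s\in(2q,1)$ with $h(s,q)<r(s)$ and $\Lambda\le\lambda(s,h(s,q))<2\Lambda$. In (8), use (3), substitute $q=P(s,h)$ for fixed $s$, and insert $MpW=\lambda w$. This gives
$$\mu(\Lambda\le\lambda<2\Lambda)\le4n\Lambda\binom mn\int_0^{1/2}(1-q)^{M-1}\int_{I(q)}w(s,h(s,q))\,\widehat W(s,q)^{n-2}\,ds\,dq .$$
By Lemma 6(i), the inner integral is at most $\sup_{s\in I(q)}\widehat W(s,q)^{n-1}$.

Put $\tau=\Lambda/(2M)$. By (10), $I(q)$ is empty unless $q\ge2\tau$. For $s\in I(q)$, the two parts of Lemma 6 give
$$\widehat W(1,q-\tau)\ge\widehat W(s,q-\tau)\ge\Big(1-\frac{\tau M}\lambda\Big)\widehat W(s,q)\ge\tfrac12\widehat W(s,q).$$
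Furthermore,
$$(1-q)^{M-1}\le2(1-q)^M\le2e^{-\Lambda/2}(1-q+\tau)^M .$$
Shifting the variable $q$ by $\tau$, we obtain the bound $2n\cdot2^{n+1}\Lambda e^{-\Lambda/2}V^\circ$. Now apply (7). $\square$

*Proof of Theorem 3.* Apply Lemma 9 with $\Lambda=2^{j+1}n$ for $j\ge0$. This gives
$$\mu(\lambda\ge2n)\le V^*\sum_{j\ge0}2^{j+2}n^{3/2}\big(2e^{-2^j}\big)^n\le12\,V^*.\tag{13}$$
Indeed, for all $n\ge2$ the term $j=0$ is below $9.7$, the term $j=1$ is below $1.7$, and the other terms add up to less than $0.1$. By (6), (8) and Lemma 8,
$$E(\#H_V)\le E(\#V)+|\mu|\le\big(1+\sqrt3\,(88n+12)\big)E(\#V)\le170\,n\,E(\#V).\qquad\square$$

The series in (13) stays uniformly bounded when its $j$th term is multiplied by $1+4^{j+2}$. So we have also proved
$$\int\Big(1+\frac{\lambda^2}{n^2}\Big)d\mu=O\big(nE(\#V)\big).\tag{14}$$

## 6. The Expected Effort of the Algorithm

We now estimate the quantities that occur in Lemma 3.

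**Lemma 10.** $E\sum_{v\in H}(1+c(v)^2)=O(nE(\#V))$.

*Proof. Vertices.* As in the derivation of (8), fix a basis of height $h$ and a violator whose label $s$ exceeds the labels of the basis. Condition on the event that none of the other $M-1$ restrictions is a violator with label below $s$.

These restrictions remain independent, and each has label below $s$ with probability $(s-P)/(1-P)\le s$. So the rank $j$ of the violator is $n+1$ plus a binomial variable, and
$$E(j^2)=O(n^2+M^2s^2).$$

All further entries in the list of the vertex have ranks in $(j,\,j+j/n]$. Given all labels, the restrictions with these ranks violate the vertex independently, each with probability at most $p(s,h)$. By (10), the conditional expectation of $c(v)^2$ is
$$O\Big(1+\frac{p^2E(j^2)}{n^2}\Big)=O\Big(1+\frac{\lambda^2}{n^2}\Big).$$
Theorem 3 and (14) now give the required bound for the vertices.

*Rays.* Any $n-1$ restrictions determine two opposite directions. Every further restriction violates a given one of them with probability $\frac12$, independently of the others. So the expected number of rays of $X_l$ is $2\beta_l$, where
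$$\beta_l=\binom l{n-1}2^{\,n-l-1}.$$
Restriction $l+1$ deletes $\beta_l$ rays on average, and each of them has $c(v)\le l/n$. The final polyhedron has at most $n\,\#V$ rays. Hence the rays contribute at most
$$nE(\#V)+\sum_{l=n}^{m-1}\beta_l\Big(1+\frac{l^2}{n^2}\Big).$$

There are $\binom l{n-1}$ bases whose largest rank is $l+1$. Each gives a vertex of $X_{l+1}$ with probability at least $2^{n-l-1}$. Thus
$$\sum_{l=n-1}^{m-1}\beta_l\le E(\#H_V).$$
Moreover, $2^{-n}\beta_l$ is the probability that the $n$th head of a fair coin appears at toss $l+1$. This waiting time has second moment $4n^2+2n\le5n^2$. Conditioning it to be at most $m$ does not increase that moment. Therefore
$$\sum_{l=n-1}^{m-1}\beta_l\,l^2\le5n^2E(\#H_V),$$
and Theorem 3 completes the proof. $\square$

**Lemma 11.** $E(\Xi)=O(n^2E(\#V))$ *and* $E(\Pi)=O(n^{5/2}m)$.

*Proof.* Choose an absolute constant $c_0\ge8$ such that $\binom{l+1}n\le2^{l/8}$ whenever $l>c_0n$. This is possible because $\binom{l+1}n\le(e(l+1)/n)^n$.

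The rounds that start at some $l\le c_0n$ contain $O(n)$ restrictions in total. They contribute $O(n\,\#H)$ to $\Xi$, and Lemma 10 applies. For $l>c_0n$, the polyhedron $X_l$ has at most $\binom{l+1}n$ nodes, and it has a ray with probability at most $2\beta_l$. The expected contribution of these rounds is at most
$$\sum_{l>c_0n}l\binom{l+1}n^2\,2^{\,n-l}\le\sum_{l\ge1}l\,2^{-l/2}=O(1).$$
Since $\#V\ge1$, the first claim follows.

For the second claim we use Borgwardt's theorem [6]:

> For $l\ge n$ restrictions from any RSM distribution and any fixed two-dimensional subspace, the expected number of vertices that project onto vertices of the orthogonal image of the polyhedron in that subspace is $O(n^2l^{1/(n-1)})$.

For $n=2$ this is trivial. The theorem applies to our $X_l$ for the following reason. Given the label of rank $l+1$, the $l$ earlier restrictions, taken in random order, are independent with a common rotation-symmetric distribution.

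Consider the round that starts at $l$. Condition on all lengths and on the directions of all ranks above $l$. Then the tour is fixed, while the distribution of $X_l$ is still rotation-invariant. Almost surely the tour meets the normal fan of $X_l$ generically.

If $X_l$ is bounded, this fan divides the plane of a tour segment into sectors, one for each shadow vertex. A pivot occurs when the segment crosses the boundary of a sector. By invariance, a segment that subtends the angle $\psi$ causes on average at most $\psi/(2\pi)$ times the conditional expected number of shadow vertices. That number does not depend on the plane.

The angle bound of Lemma 2 is deterministic. So the expected number of pivots in the round is
$$O\big(\sqrt n\,(l/n)^\gamma\cdot n^2\,l^{1-\gamma}\big)=O\big(n^{5/2}\,l/n\big),$$
where we used $n^{1-\gamma}\le2$. Summation with (2) proves the claim. $\square$

*Proof of Theorem 1.* The algorithm is correct by Lemma 1. Inserting Lemmas 10 and 11 into Lemma 3 gives the stated bound. $\square$

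*Proof of Theorem 2.* The first statement follows from Theorem 1 and (1). For the second, Lemma 4 gives $w\le((n-1)p/\kappa)^\gamma$. By Jensen's inequality,
$$\widehat W(1,q)^{n-1}\le\Big(\frac{(n-1)q}\kappa\Big)^{n-2}.\tag{15}$$
We also have
$$\binom mn\int_0^1(1-q)^Mq^{n-2}\,dq=\frac m{n(n-1)}.\tag{16}$$
Now (6) and (7) give $E(\#V)\le B_nm$, and Theorem 1 applies. $\square$

## 7. Comparison and Conclusions

We first compare the order of decreasing length with the incoming order used in [7].

*Proof of Theorem 4.* Under the RSM, the incoming order and a uniformly random order give the same distribution. By [7, (9)], we have $n-2\le2\pi\kappa^2\le n-1$. So for large $n$,
$$2^n\,n^{n/2}\le B_n\le n^n .$$
Fix such an $n$ and let $m\to\infty$. Choose $\rho>1$ with $p_\rho(1)\ge\frac14$. Let each vector have length $\rho$ with probability $\varepsilon=n^2/m$, and length $1$ otherwise.

*Final vertices.* Almost surely, a basis of height at least $1$ consists of long vectors only. The expected number of such bases is at most $\binom mn\varepsilon^n\le n^{2n}$.

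For $h<1$ we have $P(1,h)\ge\varepsilon/4$. Restrict the integrals in (6) and (7) to these heights, and use (15) and (16). The expected number of final vertices of height below $1$ is then at most
$$B_n\,m\,\Pr(Z\ge\varepsilon/4),\qquad Z\sim\mathrm{Beta}(n-1,M+1).$$
As $m\to\infty$, the variable $mZ$ converges in distribution to a gamma variable of shape $n-1$. By the exponential Markov inequality, the limit of the probability is at most $2^{n-1}e^{-n^2/8}$. For large $n$ this is less than $1/(2B_n)$. Hence $E(\#V)\le m$ for all large $m$.

*Intermediate vertices.* Let $l=\lfloor m/n^2\rfloor$. The first $l$ incoming vectors all have length $1$ with probability tending to $1/e$. Given this event, they are independent and uniform on the unit sphere.

For that distribution, (15) is asymptotically an equality as $q\to0$, by Lemma 4. So (6), (7) and (16) show that these $l$ restrictions produce at least $(1-o(1))\,l\,B_n/\sqrt{3n}$ vertices on average. The expected number of created vertices is therefore at least
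$$(1-o(1))\,\frac{B_n\,m}{e\sqrt3\,n^{5/2}} .$$
This exceeds $n^{n/2}m$ for large $n$ and $m\ge m_0(n)$. $\square$

In this example, the incoming order builds a complicated polyhedron from short vectors, and a few long vectors then cut nearly all of its vertices away. No data structure can save that work if the intermediate vertices are constructed. Theorem 3 shows that taking the long vectors first limits the expected overproduction to $O(n)$ for every RSM distribution.

The comparison with gift-wrapping in [7, Section 7] also changes. The bound used there is $O((nm+n^2\ln m)E(\#V))$. The bound of Theorem 1 is of smaller order as soon as $m/n^2\to\infty$ and $E(\#V)/n^{7/2}\to\infty$.

Our results have some limits. They concern a different order and implementation from those of [7]. The algorithm needs all restrictions in advance, and it stores the current vertex graph. We do not claim that the powers of $n$ in Theorem 1 are optimal. Degenerate inputs are not covered, and neither are orders that depend on the directions of the vectors, such as that of Quickhull.
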